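# Criticality of the failure phase in compressed sensing with horseshoe prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global maximum a posteriori estimate in noiseless compressed sensing with the horseshoe prior, for a Gaussian design and a Gaussian-Bernoulli signal in the proportional limit. We prove a dichotomy that holds for every sparsity, observation ratio and global shrinkage parameter. Either the mean squared error vanishes, or the limiting fraction of estimated coefficients with $0<|w|\le u$ lies between $u^{2/3+o(1)}$ and $u^{1/2+o(1)}$ as $u\to0$. Replica symmetric theory gives $O(u)$ instead. In the second case, the susceptibility at overlap distance $s$ lies between $s^{1/3+o(1)}$ and $s^{1/4+o(1)}$. Thus the entire failure phase is critical. Both exponent windows contain the values known for hard-sphere jamming, but we do not determine the exact exponents. The results extend to a class of strictly concave penalties that includes the log-sum penalty.

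## I. Introduction

Nonconvex penalties are used in sparse estimation to remove small coefficients without biasing large ones. The horseshoe prior [1] gives such a penalty, and its global shrinkage parameter $\tau$ controls the departure from the $\ell_1$ norm. Nagano and Hukushima [2,3] analyzed it in compressed sensing by the replica symmetric (RS) method. They found Easy, Hard and Impossible phases, and described unsuccessful recovery by saddle points with a positive susceptibility $\chi$.

Similar calculations exist for other penalties [4–6]. The RS formula has also been proved for nonconvex models that satisfy a stability condition [7]. For the horseshoe prior, stability was checked in the recovery phase [2]. These results do not tell us what the estimate looks like when recovery fails.

We show that it has the singular structure associated with jamming. At the jamming point of hard spheres or of the spherical perceptron, the fraction of positive gaps below $u$ scales as $u^{0.5873\ldots}$, and the susceptibility vanishes as $s^{0.2936\ldots}$. This picture comes from marginal stability and full replica symmetry breaking (RSB) [8–10]. It was recently proved at the satisfiability threshold of the perceptron with margin $-1$, using a convex variational problem and a computer-assisted contraction [11]. That work also proves that the gap distribution is comparable to the susceptibility, a relation that guides our analysis. Franz, Sclocchi and Urbani [12] predicted that a piecewise linear cost extends such criticality from one point to a whole phase. To our knowledge, our result is the first proof of a critical phase of this kind.

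Our starting point is a Parisi formula, which we do not claim as a new principle. Its zero-temperature perceptron form was conjectured in Ref. [13]. Positive-temperature formulas were proved in Ref. [14] and in works surveyed in Ref. [15]. We include a proof because we need zero temperature and unbounded potentials that depend on the signal. The contribution of this paper is the analysis of the solution, which requires neither convexity of the variational problem nor uniqueness of its optimizer.

Section II defines the model. Section III states the result for the estimate, and Sec. IV relates it to the free-energy landscape. Section V discusses what remains open. The proofs are in Appendices A–D.

## II. Problem settings and Formulation

### A. Compressed sensing with horseshoe prior

Let $\mathbf X\in\mathbb R^{M\times N}$ have i.i.d. $\mathcal N(0,1/N)$ entries, with $M/N\to\alpha\in(0,1)$, and put $\delta=1-\alpha$. Independently, the signal $\mathbf w_0$ has i.i.d. entries with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, where $0<\rho<1$. We consider any measurable choice of

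$$
\hat{\mathbf w}\in\arg\min_{\mathbf w}\ \sum_{i=1}^NJ(w_i)\quad\text{s.t.}\quad \mathbf X\mathbf w=\mathbf X\mathbf w_0 .
$$

The horseshoe penalty of Ref. [3] is

$$
J_\tau(w)=\inf_{\lambda>0}\Big\{\frac{w^2}{2\tau^2\lambda^2}+\ln(1+\lambda^2)\Big\},\qquad
J_\tau'(w)=\frac{\sqrt{w^2+8\tau^2}-w}{2\tau^2}\quad(w>0).
$$

We call $J$ *admissible* if it is even and unbounded, $J(0)=0$, and on $[0,\infty)$ it is $C^2$ with $J'>0$ and $J''$ negative and nondecreasing. We write $L=J'(0+)$ and $K=-J''(0+)$. Both $J_\tau$ and $\ln(1+|w|/\tau)$ are admissible for every $\tau>0$.

Let $\mathrm{MSE}=|\hat{\mathbf w}-\mathbf w_0|^2/N$, and let $\nu_N$ be the empirical law of the entries of $\hat{\mathbf w}$. The pair $(\mathrm{MSE},\nu_N)$ is tight (Appendix B). A *limit point* $(\varepsilon,\nu)$ is a point in the support of a subsequential limit of its distribution.

### B. Formulation in statistical physics

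An *order parameter* is a concave nondecreasing function $\chi$ on $[0,Q]$, continuous and positive on $(0,Q]$, with $\chi(0)=\chi(0+)$. Its right derivative is $\gamma(s)=\mu((s,Q])$ for a measure $\mu$. The variable $s$ is the distance from the self-overlap $Q$. Finite-step RSB means that $\mu$ has finite support.

Let $\mathcal M_cJ(x)=\min_w\{J(w)+(w-x)^2/(2c)\}$ be the Moreau envelope, with $\mathcal M_0J=J$. Solve

$$
\partial_sf=\tfrac12\big(f''-\gamma f'^2\big),\qquad f(0,\cdot)=\mathcal M_{\chi(0)}J, \tag{1}
$$

where primes on $f$ denote $x$-derivatives. Define

$$
\mathcal F(Q,\chi)=\mathbb Ef(Q,w_0)-\frac\delta2\int_0^Q\frac{ds}{\chi(s)},\qquad
\mathcal E(Q)=\sup_\chi\mathcal F(Q,\chi), \tag{2}
$$

with $\mathcal E(0)=\mathbb EJ(w_0)$. A constant $\chi$ gives the RS free energy of Ref. [3], whose two variables are $\alpha\chi$ and $Q/\chi^2$.

**Proposition 1.** For admissible $J$, the minimum penalty divided by $N$ converges in probability to $\min_{Q\ge0}\mathcal E(Q)$. For every limit point $(\varepsilon,\nu)$, the minimum is attained at $Q=\varepsilon/\alpha$.

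## III. Small coefficients in the failure phase

**Theorem 1.** Let $J$ be admissible and let $\alpha,\rho\in(0,1)$. For every limit point $(\varepsilon,\nu)$ with $\varepsilon>0$, the function $G(u)=\nu(0<|w|\le u)$ satisfies

$$
u^{2/3+o(1)}\le G(u)\le u^{1/2+o(1)}\qquad(u\to0). \tag{3}
$$

The limit $N\to\infty$ is taken first, and the atom at zero is excluded from $G$. The average density $G(u)/u$ therefore diverges with an exponent between $1/3$ and $1/2$. The jamming value is $0.41269\ldots$. The window does not depend on $\tau$, so it applies however close the rescaled penalty is to the $\ell_1$ norm.

The case $\varepsilon>0$ occurs for every $\tau$. By strict concavity, a minimizer has at most $M$ nonzero entries, so it occurs whenever $\alpha<\rho$.

It also occurs beyond $\alpha=\rho$. Add $\eta N$ coordinates to the true support and take the minimum-norm solution on this set. It is the projection of the signal onto a random $M$-dimensional subspace. At $\alpha=\rho$, its entries are asymptotically centered Gaussian, with variance $1-\eta/\rho+O(\eta^2)$ on the true support and $O(\eta)$ on the added set. Its penalty per coordinate is below that of the signal by $c\eta-O(\eta^{3/2})$ for some $c>0$. This strict improvement persists for slightly larger $\alpha$.

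## IV. Free energy landscape

**Theorem 2.** Under the assumptions of Theorem 1, put $Q=\varepsilon/\alpha$. The supremum in Eq. (2) is attained by an order parameter with the following properties.

1. $\chi(0)=0$, and the support of $\mu$ accumulates at zero.
2. $s^{1/3+o(1)}\le\chi(s)\le s^{1/4+o(1)}$ as $s\to0$.
3. $G(u)=\chi(u^2)\,u^{o(1)}$ as $u\to0$.

No finite-step order parameter attains the supremum.

Theorem 1 follows from items 2 and 3.

The obstruction to replica symmetry is visible in the quantity $\kappa=\chi f''$. For an RS solution with a continuous threshold function, $\kappa=1$ where the coefficient is set to zero, and $\kappa<0$ elsewhere. Stationarity in $Q$ requires $\mathbb E\kappa=\delta$, whereas stability requires $\mathbb E\kappa^2\le\delta$. These conditions are incompatible.

In the exact solution, the negative contribution is compensated by a layer of width $\sqrt s$ around the threshold, in which $0<\kappa<1$. Up to factors $s^{o(1)}$, we prove that this layer has probability $\chi(s)$ and density between $\chi^{-1/2}$ and $\chi^{-1}$. Comparing these estimates gives the exponents $1/3$ and $1/4$.

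## V. Summary and Discussion

The global shrinkage parameter changes the region in which recovery succeeds. For every value of it, however, an estimate with positive limiting error is critical. Although the penalty is designed to eliminate small coefficients, it then produces a power-law excess of them. The RS description of the ground state by a positive susceptibility must be replaced by a function that vanishes at zero overlap distance.

We expect the exact exponents to be those of jamming. We have not proved this, or that the logarithmic slopes converge. Our theorems concern global minimizers, and they do not describe the states reached by approximate message passing with or without damping.

## Appendix A: Properties of the Parisi equation

Throughout, $\xi$ is standard normal with distribution function $\Phi$, and $B$ is Brownian motion. Constants $c,C>0$ may change from line to line.

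### 1. Control formula

For any $L$-Lipschitz $J$, Eq. (1) has the representation [16,17]

$$
f(s,x)=\inf_{|a|\le L}\mathbb E\Big[\mathcal M_{\chi(0)}J\Big(x+\int_0^s\gamma a\,dr+\int_0^s dB\Big)+\frac12\int_0^s\gamma a^2dr\Big]. \tag{A1}
$$

Time runs down from $s$ to $0$, and $a$ is adapted. This formula also defines $f$ when $\gamma$ is unbounded.

We have $|f'|\le L$. For $s>0$, the function $f$ is smooth in $x$, with derivatives bounded locally uniformly in $s$. Since $\gamma(s)\le\chi(s)/s$, parabolic rescaling at length $s$ gives $|f'''|\le Cs^{-2}$.

The optimal path $h_s$ starts from $h_Q=w_0$ and has drift $-\gamma f'(s,h_s)$. We write $\mathbb E_s$ and $\mathbb P_s$ for conditioning on the path down to time $s$. Put

$$
\sigma=f',\qquad \kappa=\chi f'',\qquad m=x-\chi f',
$$

and let a subscript $s$ denote evaluation at $(s,h_s)$. Itô's formula gives

$$
d\sigma=(\kappa/\chi)\,dB,\qquad dm=(1-\kappa)\,dB. \tag{A2}
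$$

Along the path, $f''$ has drift $\gamma f''^2$, and $1-\kappa$ has drift $(\gamma/\chi)\kappa(1-\kappa)$. In particular, $\Gamma(s)=\mathbb E\sigma_s^2$ is nonincreasing.

Removing the noise from Eq. (A1) shows that $|f(s,\cdot)-\mathcal M_{\chi(s)}J|\le L\sqrt s$. The difference of two solutions satisfies a linear equation with source $-\frac12(\tilde\gamma-\gamma)\tilde f'^2$. Hence $f$ is continuous under pointwise convergence of $\chi$ on $(0,Q]$. For a variation $\theta$ with $\theta(0)=0$, it also follows that

$$
\frac d{dt}\,\mathbb Ef_{\chi+t\theta}(Q,w_0)\Big|_{t=0}=-\frac12\int_0^Q\theta'\Gamma\,ds. \tag{A3}
$$

Integration by parts shows that $f$ decreases when $\chi$ increases pointwise. If $\gamma$ is bounded and $\chi(0)>0$, then $h_0$ has a density, and the variation $\theta\equiv1$ gives $-\Gamma(0)/2$.

### 2. Curvature and density

Piecewise constant controls show that $f$ is a limit of alternating Gaussian convolutions and Moreau envelopes. We call this *splitting*. A convolution preserves bounds on the second derivative, and $\mathcal M_t$ changes a bound $c$ to $c/(1+tc)$. For admissible $J$, this gives

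$$
\kappa\le1,\qquad \kappa\ge-2K\chi\quad\text{if }K\chi\le\tfrac12. \tag{A4}
$$

Moreover, $f'$ and $m$ are odd and are nonnegative for $x\ge0$.

The density $p_s$ of $h_s$ solves $-\partial_sp=\frac12p''+\gamma f'p'+\gamma f''p$. Since $\gamma f''\le\gamma/\chi$, the maximum principle gives

$$
p_s\le C/\chi(s)\qquad(s\le Q/2). \tag{A5}
$$

**Lemma 1.** If $f(0,\cdot)$ is $C^2$ near $x_1$, then $f''(s,x)\to f''(0,x_1)$ as $(s,x)\to(0,x_1)$. The same holds for $f'$.

*Proof.* Let $\tilde f$ have $C^2$ initial data that agree with $f(0,\cdot)$ near $x_1$ and have compactly supported second derivative. Controls move the path by at most $C(\chi(s)-\chi(0))$. Thus Eq. (A1) gives $|f-\tilde f|\le Ce^{-c/s}$ near $x_1$. Interpolation with the third-derivative bound shows that the first two derivatives of the difference tend to zero.

For small $s$, splitting bounds $\tilde f''$. Along its optimal path,

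$$
\tilde f''(s,x)=\mathbb E\Big[\tilde f''(0,\tilde h_0)-\int_0^s\gamma\tilde f''^2dr\Big],
$$

which has the required limit. ∎

## Appendix B: Derivation of the free energy

Let $U_i$ be i.i.d. nonnegative random functions with a common Lipschitz constant and $\mathbb EU(0)^2<\infty$. Let $g_i$ be independent standard Gaussian vectors in $\mathbb R^n$, with $n/N\to\delta$. Write $A_U(\chi)=\mathbb Ef(1,0)$, where $f$ solves Eq. (1) with $U$ in place of $J$. We prove that, in probability,

$$
\frac1N\min_{|v|=1}\sum_{i\le N}U_i(g_i\cdot v)\longrightarrow\sup_\chi\Big\{A_U(\chi)-\frac\delta2\int_0^1\frac{ds}\chi\Big\}. \tag{B1}
$$

One bound uses Mourrat's contact-point method [19]. The other uses the cavity scheme of Ref. [20], with the dimension changed by imposing a linear constraint.

### 1. Standard tools

Let $Z$ be the average of $\exp(-\sum_iU_i(g_i\cdot v))$ over the unit sphere, and let $\langle\cdot\rangle$ be the Gibbs average. We take the number of terms to be Poisson with mean $t\le N$. At $t=N$, this changes $\mathbb E\ln Z$ by $O(\sqrt N)$.

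We also add $\sum_{p\le N}b_px_pH_p(v)$ to the exponent. Here $b_p=2^{-p}N^{3/8}$, $x_p\in[1,3]$, and the $H_p$ are independent Gaussian fields with covariance $(v\cdot v')^p$. This changes $\mathbb E\ln Z$ by $O(N^{3/4})$. The Gaussian and Poisson Poincaré inequalities give $\operatorname{Var}\ln Z=O(N)$.

We use the following facts from Chapters 2–4 of Ref. [18].

- If $\mathbb E\langle|H_p-\mathbb E\langle H_p\rangle|\rangle=o(b_p)$ for each $p$, the overlaps satisfy the Ghirlanda–Guerra (GG) identities in the limit. The variance bound implies this condition on average over $x$.
- Under these identities, overlaps are nonnegative. The law of their off-diagonal array is determined by the distribution function $F$ of one overlap, and it is a limit of Ruelle cascade arrays.
- Reweighting a finite cascade by independent marks on its vertices preserves its genealogy law. The expected logarithm of the reweighted sum is given by the Parisi recursion. Given the root mark, its variance is bounded in terms of the cascade parameters alone.

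Put $\chi_F(s)=\int_{1-s}^1F$. Suppose that the GG identities hold asymptotically and the overlap law tends to $F$. Then, for $k$ new terms,

$$
\mathbb E\ln\big\langle e^{-\sum_{i\le k}U_i(g_i\cdot v)}\big\rangle\longrightarrow-kA_U(\chi_F). \tag{B2}
$$

For bounded $U$, approximate the logarithm by polynomials and evaluate on cascades. The result extends to unbounded $U$, including $z^2/(2c)$. Indeed, truncating the logarithm at $-T$ bounds the effect of replacing one $U$ by $\tilde U$ by

$$
\frac{\mathbb EU(\xi)^2+\mathbb E\tilde U(\xi)^2}{T}+e^T\,\mathbb E\big|e^{-U(\xi)}-e^{-\tilde U(\xi)}\big|,
$$

uniformly in the Gibbs measure.

### 2. Upper bound on the partition function

Let $F_*$ have atoms $0\le q_0<\dots<q_k<1$ with masses $m_{j+1}-m_j$, where $0=m_0<\dots<m_{k+1}=1$. Put

$$
\chi_*=\chi_{F_*},\qquad T_j=\sum_{l\ge j}(m_{l+1}-m_l)q_l,\qquad \Sigma=\frac12\int_0^1\Big(\frac1{\chi_*}-\frac1s\Big)ds.
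$$

Adjoin a cascade with parameters $m_1,\dots,m_k$ and leaves $\lambda$. Add $\sqrt n\,Y_\lambda\cdot v$ to the exponent, where $Y_\lambda$ has independent $\mathcal N(0,a_jI_n)$ increments at depths $j=0,\dots,k$. For $\eta>0$, maximize

$$
\mathbb E\ln Z-\frac n2\sum_ja_j(1-T_j)+t\big(A_U(\chi_*)-\eta\big)-6\sum_pb_p^2(x_p-2)^2 \tag{B3}
$$

over $t\in[0,N]$, $a_j\ge0$ and $x$.

The cascade recursion and Gaussian concentration give $\mathbb E\ln Z\le o(n)+n\sum_j(\sqrt{a_j}+m_ja_j/2)$. Since $m_j+T_j<1$, the maximizing $a$ stays bounded. The variance bound therefore remains valid. Also, $0\le\partial_{x_p}\mathbb E\ln Z\le6b_p^2$, so $|x_p-2|\le1/2$.

At the maximum, the Taylor remainder of the convex function $\mathbb E\ln Z$ under $x_p\mapsto x_p+z$ is at most $6b_p^2z^2$. The mean thermal variance of $H_p$ is thus at most $12$. Convexity with $z=\pm N^{1/4}/b_p$ bounds the mean absolute fluctuation of $\langle H_p\rangle$ by $CN^{1/4}$. Hence the GG identities hold at the maximum. Pass to a subsequence along which the overlap law tends to $F$.

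For $R=v\cdot v'$, the condition on the derivative in $a_j$ and the cascade law give

$$
\mathbb E\langle R\,\mathbf 1_{\lambda\wedge\lambda'\ge j}\rangle\ge T_j,\qquad \mathbb E\langle\mathbf 1_{\lambda\wedge\lambda'\ge j}\rangle=1-m_j .
$$

Choosing the first $j$ with $q_j>q$ yields $\mathbb E\langle(R-q)_+\rangle\ge\int(q'-q)_+dF_*(q')$. Thus $\chi_F\le\chi_*$ and $A_U(\chi_F)\ge A_U(\chi_*)$. By Eq. (B2), the $t$-derivative of Eq. (B3) is at most $-\eta+o(1)$. The maximum therefore has $t=0$ for large $N$.

Set $D_j=\chi_*(1-q_j)$, $d_0=1/D_0$, $d_j=d_{j-1}+m_ja_j$ and $\phi(z)=z-1-\ln z\ge0$. The spherical average of an exponential increases with the radius. Comparison with $\mathcal N(0,I_n/d_k)$ therefore gives

$$
\ln\int e^{\sqrt nY\cdot v}dv\le\frac n2\phi(d_k)+\frac{|Y|^2}{2d_k}+o(n).
$$

By the cascade recursion, $2/n$ times the maximum is at most $o(1)$ plus

$$
\begin{aligned}
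&\phi(d_k)+\frac{a_0}{d_0}+\sum_{j\ge1}\frac1{m_j}\ln\frac{d_j}{d_{j-1}}-\sum_ja_j(1-T_j)\\
&\qquad=2\Sigma-\sum_{j\ge1}\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)\phi(d_jD_j)\le2\Sigma .
\end{aligned}
$$

The equality is summation by parts, using $1-T_j=D_j+m_jq_j$. Evaluate Eq. (B3) at $t=N$, $a=0$, $x_p=2$, and let $\eta\to0$. We obtain

$$
\limsup N^{-1}\mathbb E\ln Z\le-A_U(\chi_*)+\delta\Sigma. \tag{B4}
$$

### 3. Lower bound on the partition function

Remove the cascade, and let $\psi(t,d)=\mathbb E\ln Z$ in dimension $d$. For an independent Gaussian vector $g$, the partition function $Z(g)$ on the unit sphere of $g^\perp$ has the law of the $(d-1)$-dimensional one.

Write $g=\sqrt{1-\eta}\,g'+\sqrt\eta\,g''$ and $c=\eta/(1-\eta)$. Let $c_d\sim\sqrt{d/2\pi}$ be the density of $v_1$ at zero. Integrating over $g\cdot v=0$ in the two possible orders gives

$$
\mathbb E_{g''}\frac{c_dZ(g)}{|g|}=\frac Z{\sqrt{2\pi\eta}}\big\langle e^{-(g'\cdot v)^2/(2c)}\big\rangle .
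$$

Jensen's inequality implies

$$
\psi(t,d)-\psi(t,d-1)\ge\tfrac12\ln\eta-\mathbb E\ln\big\langle e^{-(g'\cdot v)^2/(2c)}\big\rangle-o(1).
$$

Solving Eq. (1) for a quadratic gives $A_{z^2/2c}(\chi)=\frac12\int_0^1ds/(c+\chi)$.

Now telescope $\psi(dN/n,d)$ over $\sqrt N\le d\le n$, and average over $x$. Both parts of each increment refer to the same Gibbs measure, with parameters $((d-1)N/n,d)$. Their lower bounds are uniformly bounded, and the GG errors vanish in probability over $x$, uniformly in $d$. Applying Eq. (B2) along subsequences gives

$$
\liminf\frac{\mathbb E\ln Z}N\ge\inf_F\Big\{-A_U(\chi_F)+\frac\delta2\int_0^1\frac{ds}{c+\chi_F}\Big\}-\frac\delta2\ln\Big(1+\frac1c\Big). \tag{B5}
$$

### 4. Zero temperature and compressed sensing

Replace $U$ by $\beta U$, and note that $A_{\beta U}(\chi)=\beta A_U(\beta\chi)$. With high probability, the energy is $CN$-Lipschitz on the sphere. Integration over a cap of radius $1/\beta$ shows that $-\ln Z/(\beta N)$ is within $O(\ln\beta/\beta)$ of the normalized minimum.

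For piecewise linear $\chi$ with $\chi(0)>0$, use Eq. (B4) with $\beta\chi_*=\min(\chi,\beta s)$, and let $\beta\to\infty$. Approximation from above then gives the lower bound in Eq. (B1) for every $\chi$.

For the upper bound, take $c=b/\beta$ in Eq. (B5), and use $A_U(\chi)\le A_U(\chi+b)+Cb$. Let $\beta\to\infty$ and then $b\to0$. This proves Eq. (B1).

Finally, let $n=N-M$. Take a uniformly random orthonormal basis $O$ of $\ker\mathbf X$ and an independent $n\times n$ Wishart matrix $W$ with $N$ degrees of freedom. Then $OW^{1/2}$ has i.i.d. standard Gaussian entries, and the feasible points are $\mathbf w_0+OW^{1/2}v$.

Apply Eq. (B1) to $U_i(z)=J(w_{0,i}+\sqrt Qz)$. After rescaling, the normalized minimum over $|v|^2=Q$ tends to $\mathcal E(Q)$. Lipschitz continuity in $\sqrt Q$ makes this convergence uniform on compact sets. The same holds if a bounded Lipschitz function is added to $J$.

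Since $J$ is unbounded, only an arbitrarily small fraction of the $|\hat w_i|$ exceed a sufficiently large constant. The restricted isometry property on these coordinates, together with $\mathbf X(\hat{\mathbf w}-\mathbf w_0)=0$, gives $\mathrm{MSE}\le C$ with high probability. By independence of $W$, the corresponding $\hat v$ satisfies $|\hat v|^2=N\,\mathrm{MSE}/V$, where $V$ is chi-squared with $M+1$ degrees of freedom. Thus $|\hat v|^2=\mathrm{MSE}/\alpha+o(1)$ in probability, and Proposition 1 follows. ∎

## Appendix C: Stationarity and vanishing susceptibility

Fix a limit point with $Q=\varepsilon/\alpha>0$.

### 1. Choice of a maximizer

For constant $\chi\to\infty$, we have $\chi\mathcal F(Q,\chi)\to(\rho+\alpha Q)/2$. Hence $\mathcal E(Q)>0$. For general order parameters, $\chi(Q)\to\infty$ forces $\mathbb Ef(Q,w_0)\to0$, because

$$
f(Q,x)\le\mathbb E\mathcal M_{\chi(s)}J\big(x+\sqrt{Q-s}\,\xi\big)+L\sqrt s,\qquad \chi(s)\ge s\chi(Q)/Q .
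$$

Maximizing sequences are therefore bounded, locally uniformly in $Q$. Helly's theorem and Fatou's lemma give a maximizer.

Take a maximizer $\tilde\chi$ at $Q'>Q$. Since $Q$ minimizes $\mathcal E$, we have $\mathcal F(Q',\tilde\chi)\ge\mathcal F(Q,\tilde\chi)$. By Eq. (1), some $s\in[Q,Q']$ satisfies $\mathbb E\tilde f''(s,w_0)\ge\delta/\tilde\chi(s)$. Letting $Q'\downarrow Q$ along a subsequence gives a maximizer at $Q$ with

$$
c_0:=\mathbb Ef''(Q,w_0)-\delta/\chi(Q)\ge0 .
$$

We use this maximizer below.

### 2. A sum rule

Define

$$
\Psi(s)=\int_0^s\Big(\Gamma(r)-\delta\int_r^Q\chi^{-2}\Big)dr,\qquad \Psi''=\frac{\delta-\mathbb E\kappa_s^2}{\chi^2}.
$$

By Eq. (A3), the variation $\min(\cdot,s)$ gives $\Psi(s)\ge0$. The variation $\chi(0)-\chi$ gives $\int\Psi\,d\mu\le0$. Consequently,

$$
\Psi=\Psi'=0,\quad\Psi''\ge0\qquad\text{on }\operatorname{supp}\mu\cap(0,Q). \tag{C1}
$$

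If $\mu$ has an atom at $Q$, then $\Psi(Q)=0$ and $\Gamma(Q)=\Psi'(Q)\le0$. Thus $\gamma(Q-)\Psi'(Q)=0$ in all cases.

We also have $\Psi'(0)=0$. This follows from Eq. (C1) if the support accumulates at zero. Otherwise $\gamma$ is bounded, and finiteness of $\int1/\chi$ forces $\chi(0)>0$. The variations $\pm1$ then give the claim. In particular, $\delta\int_0^Q\chi^{-2}\le L^2$.

The drift of $f''$ gives $(\mathbb Ef''(s,h_s)-\delta/\chi)'=\gamma\Psi''$. Integrating and using Eq. (C1), we obtain

$$
\frac{\mathbb E\kappa_s-\delta}{\chi}=c_0+\gamma\Psi',\qquad
\frac{\mathbb E\kappa_s(1-\kappa_s)}{\chi}=c_0+(\chi\Psi')'. \tag{C2}
$$

### 3. Proof that $\chi(0)=0$

Suppose that $\chi(0)>0$. Let $[-x_0,x_0]$ be the interval on which zero attains $\mathcal M_{\chi(0)}J(x)$. In its interior, $\kappa(0,x)=1$. Outside it, convexity of $J'$ on $(0,\infty)$ makes the minimizer $w$ unique and nondegenerate, so

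$$
\kappa(0,x)=\frac{\chi(0)J''(w)}{1+\chi(0)J''(w)}<0 .
$$

By Eq. (A5), $h_0$ has no atoms. Its total drift is bounded, so $\mathbb P(|h_0|>x_0)>0$. Lemma 1 and the reverse Fatou lemma give

$$
\limsup_{s\to0}\mathbb E\kappa_s(1-\kappa_s)<0.
$$

Equation (C2), with $c_0\ge0$ and $\Psi'(0)=0$, now makes $\Psi$ negative near zero. This is a contradiction.

Hence $\chi(0)=0$. Since $\int1/\chi<\infty$, the function $\gamma$ is unbounded. This proves item 1 of Theorem 2.

### 4. Law of the estimate

Let $\psi$ be bounded and Lipschitz. The estimate is a competitor for the penalty $J+t\psi$ at its own radius. Therefore

$$
\mathcal E_J(Q)+t\int\psi\,d\nu\ge\mathcal F_{J+t\psi}(Q,\chi)\ge\mathcal E_J(Q)+t\,\mathbb E\psi(h_0^t).
$$

Here $h^t$ is the optimal path for $J+t\psi$, and the second inequality uses it as a trial path for $J$.

As $t\to0$, the drifts converge uniformly for $s\ge s_0>0$. The remaining drift moves a path by at most $C\chi(s_0)$. Thus $h_0^t\to h_0$ in probability. Taking both signs of $t$ shows that **$\nu$ is the law of $h_0$**.

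The same argument applies to a finite-step maximizer, with $h_0$ replaced by the minimizer in $\mathcal M_{\chi(0)}J(h_0)$. In that case $h_0$ has bounded density, and the minimizer has slope at least one where it is nonzero. This would give $G(u)=O(u)$. The last assertion of Theorem 2 therefore follows from Eq. (3).

## Appendix D: Critical exponents

We take $s$ small, so that $0\le1-\kappa\le2$. Put $\Lambda=\ln(1/s)$. The notation $a\lesssim b$ means $a\le C\Lambda^Cb$, and *negligible* means $O(s^k)$ for every $k$. Write

$$
w=h_0,\qquad y=|h_s|-L\chi(s),\qquad S=\chi(s)(L-|\sigma_s|)=|m_s|-y .
$$

Thus $y$ is the signed distance from the threshold. Define

$$
\mathcal A=\{y\le\sqrt s\,\Lambda\},\qquad \ell(s)=\mathbb E[1-\kappa_s;\mathcal A].
$$

### 1. Preliminary estimates

Since $\int\chi^{-2}<\infty$, the ratio $\omega=\chi(s)/\sqrt s$ tends to infinity. For $r\le s$, we have $\chi(r)\ge\max(\sqrt r,\,r\chi(s)/s)$. Therefore

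$$
I(s):=\int_0^s\frac{dr}{\chi(r)}\le C\frac s{\chi(s)}\ln\omega. \tag{D1}
$$

By Eq. (A2), $w-m_s$ is conditionally centered and sub-Gaussian with variance parameter $4s$. If $h_s\ge0$, the bound on the drift also gives

$$
w\ge y+\sqrt s\,\xi, \tag{D2}
$$

where $\sqrt s\,\xi$ is the remaining Brownian increment.

The bound $f''\le1/\chi$ implies $f\le\mathcal M_\chi J+I/2$. Jensen's inequality along the optimal path, with $J''\ge-K$, gives

$$
f(s,x)\ge J(m)+\frac{(x-m)^2}{2\chi}-2Ks.
$$

The function of $m$ on the right is $1/(2\chi)$-strongly convex, and its minimizer has magnitude at most $2y_+$. Hence

$$
|m_s|\le2y_++C\sqrt{s\Lambda},\qquad \mathbb E_sw^2\le C(y_+^2+s\Lambda). \tag{D3}
$$

Since $m'=1-\kappa$, Eqs. (A5) and (D3) give

$$
\ell(s)\lesssim\sqrt s/\chi(s). \tag{D4}
$$

The derivative of the flow with respect to its starting point is $\exp(-\int\gamma f'')\le e$. The Bismut formula [21],

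$$
m'(s,x)=s^{-1}\,\mathbb E_s\Big[w\int\partial_xh\,dB\Big],
$$

therefore yields, on $\mathcal A$,

$$
1-\kappa_s\le\Lambda s^{-1/2}\,\mathbb E_s|w|+\text{negligible}. \tag{D5}
$$

Together with Eq. (D3), this gives $\ell(s)\lesssim G(C\sqrt s\Lambda)+\text{negligible}$.

Next, replace $J(x)$ by $Lx$ for $x<0$. These initial data are concave, so their solution $f^+$ is concave. Equation (A1) gives

$$
0\le f-f^+\le2L\,\mathbb E(x-L\chi+\sqrt s\,\xi)_-.
$$

By interpolation and symmetry, $\kappa_+$ is negligible outside $\mathcal A$. On a fixed compact subset of $(0,\infty)$ whose probability is bounded below, Lemma 1 gives $\kappa\le-c\chi$. Thus

$$
\mathbb E\kappa_s(1-\kappa_s)\le\ell(s)-c\chi(s). \tag{D6}
$$

### 2. Estimates on the support of $\mu$

Let $s\in\operatorname{supp}\mu$. Equations (C1), (C2) and (D6) give $\ell(s)\ge c\chi(s)$. Consequently,

$$
\chi(s)\lesssim s^{1/4},\qquad \chi(s)\lesssim G(C\sqrt s\Lambda). \tag{D7}
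$$

The first bound extends to all small $s$. Indeed, $\chi$ is linear between support points, and $s^{1/4}\Lambda^C$ is concave near zero.

We now bound $G$ from above. By Eqs. (A2) and (C2), the conditional covariance of $w$ and $\sigma_0$ has mean $c_0s$. By Eq. (A4), it is always at least $-4Ks$. Since $\sigma_0=J'(w)$ when $w\ne0$, it is also at least $(S/\chi)\mathbb E_s|w|-K\mathbb E_sw^2$. Hence

$$
\mathbb E[\,|w|S;\mathcal A]\lesssim s\chi(s). \tag{D8}
$$

First consider the event $y\le-\sqrt s$. There $S\ge\sqrt s$, so Eqs. (D5) and (D8) bound the integral of $1-\kappa_s$ by $C\Lambda^C\chi(s)$.

For a support point $r<s$, the drift of $1-\kappa$ gives $\mathbb E_s(1-\kappa_r)-(1-\kappa_s)\ge-4K\chi(s)$. By Eq. (C2), this difference has mean at most $c_0\chi(s)$. Its integral over any event determined at time $s$ is therefore at most $C\chi(s)$. As $r\to0$, Lemma 1 gives $\kappa_r\to0$ on $\{w\ne0\}$. Fatou's lemma yields

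$$
\mathbb P(w\ne0,\ y\le-\sqrt s)\lesssim\chi(s). \tag{D9}
$$

For the remaining region, put $u=\sqrt s/\Lambda^2$. The function $S(r,y)=\chi(r)[L-f'(r,L\chi(r)+y)]$ satisfies

$$
\partial_rS=\tfrac12S''+(\gamma/\chi)S(1-\kappa)\ge\tfrac12S'',\qquad S(u^2,y)\ge u\,\mathbf 1_{y\le-u}.
$$

For $-\sqrt s<y\le\sqrt s\Lambda$, comparison with the heat equation and Eq. (D2) give

$$
S\ge u\,\Phi\Big(\frac{-y-u}{\sqrt{s-u^2}}\Big)\ge cu\,\Phi\Big(\frac{u-y}{\sqrt s}\Big)\ge cu\,\mathbb P_s(|w|\le u).
$$

Here $\mathbb E_s|w|\ge c\sqrt s$ as well. Outside $\mathcal A$, the probability of $|w|\le u$ is negligible. Equations (D8) and (D9) now give

$$
G(\sqrt s/\Lambda^2)\lesssim\chi(s). \tag{D10}
$$

### 3. Gaps in the support

Let $f_\circ$ solve Eq. (1) with the same $\chi$ and the penalty $L|x|$. Put $\kappa_\circ=\chi f_\circ''$ and $\Delta=f-f_\circ$. Splitting shows that $\kappa_\circ\in[0,1]$ is nonincreasing in $|x|$. Comparison of $f'$ and $f_\circ'$ on $x>0$ shows that $\Delta$ is nonincreasing in $|x|$. Equation (A1) gives

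$$
-\tfrac K2\,\mathbb E_sw^2\le\Delta\le0. \tag{D11}
$$

Set $q_s=p_se^{\gamma(s)\Delta(s,\cdot)}$. Where $\gamma$ is constant, direct differentiation gives $-\partial_sq=\frac12q''+(\gamma f_\circ'q)'$. On crossing an atom $r$ of $\mu$, the function $q$ is multiplied by $e^{\mu(\{r\})\Delta}$.

Both operations preserve symmetric unimodality. For the first, the equation for $q'$ has source $\gamma f_\circ'''q\le0$ on $x>0$. The signal law is symmetric and unimodal. Approximating $\gamma$ by step functions on $[s,Q]$ therefore shows that $q_s$ is nonincreasing in $|x|$. By Eqs. (D3), (D7) and (D11), we have $q_s\le p_s\le Cq_s$ on $\mathcal A$.

Let $(s',s)$ be a gap of the support, and put $R=\chi(s)/\chi(s')$. We claim that $R\lesssim1$. Suppose that $R\ge\Lambda^2$, and set $r=s/R$ and $d=\sqrt{Rs}$. Concavity gives $r\ge s'$. Linearity on the gap gives $\chi(r)\le2\chi(s)/R$. In particular, $d/\chi(s)\le2\sqrt r/\chi(r)\to0$.

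Start from $h_s>0$ with $-d\le y\le-\sqrt s$. Then $S\le2d$ by Eq. (D3). Since $L-\sigma$ is a nonnegative martingale, $L-\sigma_r\le4d/\chi(s)$ with probability at least $1/2$. On this event, $h_r>0$ and $h_r-L\chi(r)\ge-8\sqrt r$. Equation (D2) gives $\mathbb P_s(w>0)\ge\Phi(-8)/2$.

It follows from Eq. (D9) that $\mathbb P(-d\le y\le-\sqrt s)\lesssim\chi(s)$. Unimodality then gives $p_s\lesssim\chi(s)/d$ for $-d/2\le y\le\sqrt s\Lambda$.

By Eq. (D3), this region contributes $\lesssim\chi(s)\sqrt s/d$ to $\ell(s)$. By Eqs. (D5) and (D8), the region $y<-d/2$ satisfies the same bound up to a negligible term. Since $\ell(s)\ge c\chi(s)$, we obtain $1\lesssim R^{-1/2}$, as claimed.

Moreover, $\sqrt s\le\chi(s)\lesssim\chi(s')$ and Eq. (D7) imply $s'\ge s^3$. The logarithms at the two ends of a gap are thus comparable. By monotonicity, Eqs. (D7) and (D10) hold for all small $s$. Since $\chi(bs)\le b\chi(s)$ for $b\ge1$, this proves item 3 of Theorem 2.

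### 4. Lower bound on the density

We need the following estimate, which is proved in the next subsection.

**Lemma 2.** As $r\to0$, $\ \mathbb E\kappa_\circ(r,L\chi(r)+\sqrt r\,\xi)\ge\frac12-o(1)$.

Fix a small $s_0>0$. Start from $Y_s=x\in[L\chi(s),L\chi(s)+\sqrt s]$, and run $dY=\gamma f_\circ'(r,Y)\,dr+dB$ with $r$ increasing. The Feynman–Kac formula for $q$ and Jensen's inequality give

$$
\ln q_s(x)\ge\mathbb E\ln q_{s_0}(Y_{s_0})+\int_s^{s_0}\frac\gamma\chi\,\mathbb E\kappa_\circ(r,Y_r)\,dr+\int_{(s,s_0]}\mathbb E\Delta(r,Y_r)\,\mu(dr). \tag{D12}
$$

The first term is bounded below, because bounded drift on $[s_0,Q]$ gives $q_{s_0}(x)\ge ce^{-Cx^2}$.

For the last term, note that $(|Y_r|-L\chi(r))_+\le\sqrt s+|B_r-B_s|$. Equations (D3) and (D11) give $|\mathbb E\Delta|\le Cr\ln(1/r)$. This is $\mu$-integrable, by Eq. (D7) and the bound $r\,\mu((r/2,r])\le2\chi(r)$.

For the middle term, take $r'=\eta r\ge s$. With probability tending to one as $r\to0$, we have $2|B_r-B_{r'}|\le L\chi(r')$. On this event,

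$$
|Y_r|\le L\chi(r)+(|Y_{r'}|-L\chi(r'))_++\operatorname{sign}(Y_{r'})(B_r-B_{r'}).
$$

The second term has $L^2$ norm $O(\sqrt{\eta r})$, and the third is centered Gaussian with variance $(1-\eta)r$. Since $\kappa_\circ$ is bounded and nonincreasing in $|x|$, Lemma 2 applies after letting $\eta\to0$. It gives $\mathbb E\kappa_\circ(r,Y_r)\ge\frac12-o(1)$ as $r\to0$ and $s/r\to0$.

Because $\gamma/\chi\le1/r$, Eq. (D12) yields

$$
p_s(x)\ge q_s(x)\ge s^{o(1)}\chi(s)^{-1/2}.
$$

From these starting points, Eqs. (D2) and (D3) give $0<w\le\sqrt s\Lambda$ with probability at least $1/4$. Using item 3 of Theorem 2, we conclude that

$$
\chi(s)\,s^{o(1)}=G(\sqrt s\Lambda)\ge s^{1/2+o(1)}\chi(s)^{-1/2}.
$$

Thus $\chi(s)\ge s^{1/3+o(1)}$. Together with Eq. (D7), this proves item 2.

### 5. Proof of Lemma 2

The function $g_\circ(r,y)=f_\circ(r,L\chi+y)-Ly-L^2\chi/2$ solves Eq. (1) with initial data $2Ly_-$. We compare it with the solution $g$ started at a small time $s_*>0$ from $y_-^2/(2\chi(s_*))$.

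*A reflection inequality.* In this subsection, put $S=-\chi g'$, $m=y+S$ and $\kappa=-S'$. We claim that $S$ is log-concave and

$$
S(-y)-S(y)\ge y\qquad(y\ge0). \tag{D13}
$$

Both properties hold initially, when $S=y_-$. By splitting, it suffices to check the two types of step.

Gaussian convolution preserves log-concavity. It also preserves Eq. (D13), because the difference of its two sides is odd and is nonnegative on the positive axis. After one convolution, $S,m>0$ and $0<\kappa<1$.

A Moreau step from $\chi$ to $b\chi$ maps $(y,S)$ to $(y-(b-1)S,\,bS)$ and leaves $m$ unchanged. Log-concavity means that $y$ is a concave function of $\ln S$, so it is preserved.

To check Eq. (D13), regard $P=mS$ as a function of $\theta=\ln(m/S)$. The curve $(m,S)$ is decreasing, and Eq. (D13) says that the mirror image of its half $S\ge m$ lies above its other half. This is equivalent to $P(-\theta)\ge P(\theta)$ for $\theta\ge0$.

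We show that $P$ is also nonincreasing for $\theta\ge0$, that is, for $y\ge0$. We have

$$
dP/dy=S-\kappa(2S+y),
$$

which is nonpositive where $\kappa\ge1/2$. Equation (D13) gives $\kappa(0)\ge1/2$. If $\kappa(y)<1/2$, let $y_*\in[0,y)$ be the last point at which $\kappa=1/2$. Both $\kappa/S$ and $2S+y$ are nondecreasing from $y_*$ to $y$, and their product at $y_*$ is at least one. Thus $dP/dy\le0$ there too.

The Moreau step replaces $P(\theta)$ by $bP(\theta+\ln b)$. For $\theta\ge0$,

$$
P(\ln b-\theta)\ge P(|\ln b-\theta|)\ge P(\ln b+\theta).
$$

This proves the claim. Gaussian integration by parts now gives

$$
\chi\,\mathbb Eg''(r,\sqrt r\,\xi)=r^{-1/2}\,\mathbb E\big[\xi_+\{S(-\sqrt r\,\xi)-S(\sqrt r\,\xi)\}\big]\ge\mathbb E\xi_+^2=\tfrac12. \tag{D14}
$$

*Comparison with $g_\circ$.* Since $0\le g''\le1/\chi$, we have

$$
0\le g\le\frac{y_-^2}{2\chi}+\frac I2,\qquad |g'|\le\frac{y_-}\chi+\sqrt{\frac I\chi},\qquad 0\le g_\circ\le g+\frac{I(s_*)}2 .
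$$

Put $e=I(r)/(4L)$. For times in $[s_*,r]$, we claim that $g_\circ(y)\ge g(y+e)$ wherever $|g'(y+e)|\le2L$. This holds initially. On the lateral boundary of the region,

$$
g(y+e)+2L(y+e)=\min_z\{g(z)+2Lz\}\le-2L^2\chi+I/2 .
$$

Hence $g(y+e)\le-2Ly-2L^2\chi\le g_\circ(y)$ there, since the middle expression is an affine solution lying below $g_\circ$. The maximum principle proves the claim.

Consequently, $g-g_\circ\le e|g'|$ wherever $|g'|\le2L$. Let $\omega=\chi(r)/\sqrt r$ and $y=\sqrt r\,\xi$. By Eq. (D1), $|g'|\le C(|\xi|+\sqrt{\ln\omega})/\omega$, so the comparison applies unless $|\xi|>c\omega$. On that tail we use the quadratic bound on $g$. Taking $s_*$ sufficiently small for each $r$, we obtain

$$
\chi\,\big|\mathbb E(g''-g_\circ'')\big|=\frac\chi r\,\big|\mathbb E(\xi^2-1)(g-g_\circ)\big|\le\frac{C(\ln\omega)^{3/2}}\omega+o(1)\longrightarrow0 .
$$

With Eq. (D14), this proves Lemma 2 and completes the proofs of Theorems 1 and 2. ∎
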